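# The Exact Minimax Bias of Positive Definite Estimators of Inverse Covariance Matrices on Decomposable Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

The graphical horseshoe was proposed as an estimator of a sparse inverse covariance matrix that is both positive definite and almost unbiased. Its bias was analyzed only when the sample size $n$ is at least the dimension $p$. We determine how far any estimator can combine the two properties for Gaussian data when $n<p$. The criterion is the largest relative bias of a quadratic form, and the variance is unrestricted.

For every decomposable graph whose cliques have at most $n-2$ vertices, we find in closed form the minimax bias of positive definite estimators over all precision matrices on the graph. For a tree with $4\le n\le p+1$ it equals $(p-n+1)/(p+n-3)$, and this is a lower bound for every connected graph.

For a hub with unit diagonal, eigenvalues within $\delta<1$ of one, and $p/n\to\gamma\in(1,\infty)$, the minimax bias tends to $\delta^2(\gamma-1)/\{2\gamma-\delta^2(\gamma-1)\}$. On unit-diagonal hubs in this regime, a positive definite estimator that is unbiased off the edges must, in the worst case, shrink edges of $\theta$ standard errors by about $(1-1/\gamma)/(2\theta)$ standard errors when $\theta$ is large. This constant is sharp, and the order $1/\theta$ is that of the horseshoe bound.

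*Keywords:* Gaussian graphical model; graphical horseshoe; Hunt–Stein argument; minimax bias; positive definiteness.

## 1 Introduction

An estimated precision matrix is often used to form a likelihood, a discriminant rule or a Mahalanobis distance, and for these purposes it must be positive definite. One would also like it to be free of systematic error. The graphical lasso (Friedman et al., 2008) and its Bayesian version (Wang, 2012) are positive definite but shrink large entries. The graphical SCAD (Fan et al., 2009) was designed to remove that shrinkage. Entrywise procedures such as that of Ren et al. (2015) are asymptotically centered at the truth but do not enforce definiteness.

Li, Craig and Bhadra (2019) introduced the graphical horseshoe to obtain both properties. Their Theorem 4.1 takes the diagonal as known. It states that when the least squares estimate of an entry is $\hat\theta$ standard errors from zero, the posterior mean differs from it by $O(1/\hat\theta)$ standard errors. The theorem needs least squares to exist, and the authors suggest that strong signals should still have small bias when $n<p$. Later theory for this prior, such as Sagar et al. (2021), concerns rates of contraction and does not address the bias.

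In this paper, we ask how small the bias of *any* positive definite estimator can be when $n<p$. We reveal the graph to the statistician and allow arbitrary variance. Unbiased estimation is then easy if indefinite estimates are accepted: on a tree, four observations suffice for every $p$. The bias that we find is therefore caused by definiteness alone.

Our main result is an exact finite-sample formula for the minimax bias on decomposable graphs with cliques of size at most $n-2$. It shows that sparsity gives little protection. A path and a hub have the same minimax bias, and when $p/n\to\gamma>1$ every connected planar graph has the limit $(\gamma-1)/(\gamma+1)$. For hubs, we also find the sharp limit over well-conditioned matrices and the sharp shrinkage of strong edges.

Section 2 defines the criterion and an estimator, and Section 3 states that this estimator is optimal. Section 4 treats hubs. Section 5 evaluates the bounds at the dimensions used by Li et al. (2019), and Section 6 concludes. Proofs are in the Supplementary Material.

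### 1.1 Related Works in Unbiased and Positive Definite Estimation

The closest earlier work is Wiesel et al. (2010). They derive the minimum variance unbiased estimator of the precision matrix on a decomposable graph, which need not be positive semidefinite. An indefinite estimate can be repaired without changing its rate of convergence in norm (Cai and Zhou, 2012), but such results do not determine the bias that a repair must introduce.

Conflicts between positivity and exact unbiasedness are known for variance components (LaMotte, 1973), Monte Carlo estimation (Jacob and Thiery, 2015) and quantum tomography (Schwemmer et al., 2015). Quantitative lower bounds on bias usually assume a bound on the variance (Derumigny and Schmidt-Hieber, 2023). To our knowledge, the minimax bias forced on a precision matrix estimator by definiteness has not been determined before.

Our tools are classical. We use a Hunt–Stein argument (see Bondar and Milnes, 1981), the triangular group that acts transitively on a homogeneous graphical model (Letac and Massam, 2007; Draisma et al., 2013), the graph transformation of Kelmans (1981), and the van Trees argument (Gill and Levit, 1995). The main new step is to show that a Kelmans transformation along an edge is a limit of linear changes of variables. This carries an invariance argument over to graphs that have almost no symmetry.

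## 2 The Minimax Bias Problem

### 2.1 The Model and the Criterion

Let the $n$ rows of $Y$ be independent $\mathrm{Normal}(0,\Sigma)$ vectors in $\mathbb R^p$. Write $\Omega=\Sigma^{-1}$ and $S=Y'Y$. For a graph $G$, let $\mathcal P_G$ be the set of positive definite matrices whose off-diagonal entries vanish outside the edges of $G$. We write $A\preceq B$ when $B-A$ is positive semidefinite.

The *relative bias* of an estimator $\hat\Omega$ is

$$
\mathrm{rb}(\hat\Omega,\Omega)=\sup_{x\ne0}\left|\frac{\mathrm E_\Omega(x'\hat\Omega x)}{x'\Omega x}-1\right|,
$$

with the value $\infty$ if the mean does not exist. This is the largest relative bias of an estimated squared Mahalanobis distance. Like Stein's loss, it is unchanged by linear transformations of the variables. The *minimax bias* over a set $\mathcal P$ is

$$
b_n(\mathcal P)=\inf_{\hat\Omega\succeq0}\ \sup_{\Omega\in\mathcal P}\mathrm{rb}(\hat\Omega,\Omega).
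$$

The infimum is over all positive semidefinite estimators, sparse or dense. The zero matrix shows that $b_n\le1$.

An estimator has relative bias at most $b<1$ exactly when, after division by $1-b$, it satisfies

$$
\Omega\preceq \mathrm E_\Omega\hat\Omega\preceq\kappa\,\Omega \tag{1}
$$

with $\kappa=(1+b)/(1-b)$. So we seek the smallest $\kappa$ for which (1) can hold throughout $\mathcal P$.

### 2.2 A Block Estimator

Let $G$ be connected and decomposable, with largest clique of size $c$. If $n\ge p+2$, then $(n-p-1)S^{-1}$ is positive definite and unbiased. We therefore take $c+2\le n\le p+1$.

Fix a junction tree $J$ of $G$ (Lauritzen, 1996). Its *nodes* are the maximal cliques. Each of its *links* $e$ carries a separator $D_e$, the intersection of the two cliques that it joins. A *piece* is a subtree of $J$, and we use the same letter for the union of its cliques. A piece $A$ is *large* if $|A|\ge n-1$. A large piece has at least two nodes, since $c\le n-2$.

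**Algorithm 1.** Start with $J$ as a single piece. While a large piece remains, apply the following steps to it.

1. Let $j$ be the smallest separator size among its links, and cut all its links of that size. Call the resulting pieces *siblings of index* $j$.
2. Give each sibling $A$ the weight $w(A)=\min\{1,(|A|-j)/(n-1-j)\}$.
3. The siblings and the links just cut form a tree. For a link $e$ of this tree incident to $A$, let $\alpha(A,e)$ be the total weight of the siblings reached from $A$ through $e$, divided by the total weight of the siblings other than $A$. Put $\alpha(A,e)=0$ for all other links.

Let $B_1,\dots,B_q$ be the final pieces, with indices $j_1,\dots,j_q$. For a set $A$ of variables, let $K_A(S)$ be the $p\times p$ matrix with $(S_{AA})^{-1}$ in the block $A\times A$ and zeros elsewhere. Define

$$
\kappa_n(G)=\sum_{i=1}^q\frac{|B_i|-j_i}{n-1-j_i} \tag{2}
$$

and

$$
\hat\Omega^*=\sum_{i=1}^q(n-1-|B_i|)\Big\{K_{B_i}(S)-\sum_e\alpha(B_i,e)K_{D_e}(S)\Big\}. \tag{3}
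$$

For example, a $k$-tree is a decomposable graph in which all maximal cliques have size $k+1$ and all separators have size $k$. Trees are $1$-trees, and band matrices of bandwidth $k$ correspond to $k$-trees. Here the algorithm stops after one round with the $p-k$ cliques as pieces, so

$$
\kappa_n(G)=\frac{p-k}{n-k-1}. \tag{4}
$$

## 3 Exact Bias Bounds

**Theorem 3.1.** *Let $G$ be a connected decomposable graph on $p$ vertices with largest clique of size $c$, and let $c+2\le n\le p+1$.*

*(1) The estimator $\hat\Omega^*$ is positive semidefinite and satisfies inequality (1) on $\mathcal P_G$ with $\kappa=\kappa_n(G)$.*

*(2) No positive semidefinite estimator satisfies inequality (1) on $\mathcal P_G$ with $\kappa<\kappa_n(G)$.*

*(3) Consequently,*

$$
b_n(\mathcal P_G)=\frac{\kappa_n(G)-1}{\kappa_n(G)+1},
$$

*and $2\hat\Omega^*/\{\kappa_n(G)+1\}$ attains this value. The infimum over strictly positive definite estimators is the same.*

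The proof is in Sections S.1 and S.2. The theorem shows in passing that (2) does not depend on the junction tree. For a disconnected graph, the minimax bias is the maximum over the components (Section S.3).

Informally, the mechanism is as follows. On a connected graph the variables can be nearly collinear. The form $x'\Omega x$ is then small in one direction and large in the other $p-1$. The data locate the small direction with an error in each of the large directions, and on a tree each error adds a relative amount $1/(n-2)$ to the estimated form. An indefinite estimator can subtract the total. A positive semidefinite one cannot.

The theorem also bounds the bias on graphs that are not decomposable.

**Corollary 3.2.** *Let $G$ be any connected graph on $p$ vertices, and let $4\le n\le p+1$.*

*(1) We have $b_n(\mathcal P_G)\ge(p-n+1)/(p+n-3)$, with equality for every tree.*

*(2) If $G$ has treewidth at most $k\le n-3$, then $b_n(\mathcal P_G)\le(p-n+1)/(p+n-2k-1)$, with equality for every $k$-tree. Hence $b_n(\mathcal P_G)\to(\gamma-1)/(\gamma+1)$ when $p/n\to\gamma\in(1,\infty)$ and the treewidth is $o(n)$. This includes all connected planar graphs.*

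*(3) Suppose that an estimator unbiased on $\mathcal P_G$ is made positive semidefinite by adding a data-dependent positive semidefinite matrix. The result has worst-case relative bias at least $(p-n+1)/(n-2)$.*

Part (1) applies equally to procedures that are not told the graph. It covers the graphical lasso under any tuning rule, and the posterior mean under any prior on positive definite matrices for which that mean is defined. Thus no choice of global or local shrinkage makes the graphical horseshoe uniformly almost unbiased, in this sense, on a connected graph with $p/n\to\gamma>1$.

Part (3) covers the usual repairs, such as adding a ridge or setting negative eigenvalues to zero. Their worst-case bias grows without bound with $p/n$.

## 4 Bias on Hubs

Theorem 3.1 places no bound on the condition number, and it concerns quadratic forms. We now address both points for a hub with $m=p-1$ leaves. As in the bias analysis of Li et al. (2019), the diagonal is known, and we scale it to one:

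$$
\Omega(\omega)=\begin{pmatrix}1&\omega'\\ \omega&I_m\end{pmatrix},\qquad \rho=\|\omega\|<1.
$$

The eigenvalues are $1$ and $1\pm\rho$. Let $\mathcal H_\delta=\{\Omega(\omega):\rho\le\delta\}$.

**Theorem 4.1.** *Fix $\delta\in(0,1)$, and let $n\to\infty$ with $p/n\to\gamma\in(1,\infty)$. Then*

$$
b_n(\mathcal H_\delta)\longrightarrow\frac{\delta^2(\gamma-1)}{2\gamma-\delta^2(\gamma-1)}.
$$

The proof is in Section S.4. The competing estimators are not required to have unit diagonal or to be sparse. The limit is positive on every spectral neighborhood of the identity, however small. As $\delta\to1$ it increases to the limit in Corollary 3.2.

We turn to individual edges. The coefficient from regressing a leaf on the hub has asymptotic standard error $\mathrm{se}=\{(1-\rho^2)/n\}^{1/2}$. Let $\theta=\omega/\mathrm{se}$, which ranges over $\mathbb R^m$. This is the known-graph counterpart of the scaled parameter of Li et al. (2019). For an estimator with hub-to-leaf entries $\hat\omega_j$, let

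$$
\Delta_j(\theta)=\frac{\omega_j-\mathrm E_\theta\hat\omega_j}{\mathrm{se}}.
$$

A positive value of $\theta_j\Delta_j$ means that edge $j$ is biased toward zero.

**Theorem 4.2.** *Let $Q\subset\mathbb R^m$ be a product of intervals of length $L>0$.*

*(1) Let $\hat\Omega$ be a positive semidefinite estimator whose diagonal and leaf-to-leaf entries are unbiased for all $\theta\in Q$. For every $n$ and $m$,*

$$
\sup_{\theta\in Q}\frac1m\sum_{j=1}^m\theta_j\Delta_j(\theta)\ \ge\ \frac12\left\{\frac{(1-1/m)^2}{1+4\pi^2/L^2}-\frac nm\right\}.
$$

*(2) Let $Q=[t,t+L]^m$ with $t,L>0$ fixed, and let $n\to\infty$ with $m/n\to\gamma\in(1,\infty)$. There is a positive definite estimator with the correct diagonal and zero pattern for which*

$$
\limsup_{n\to\infty}\ \sup_{\theta\in Q}\ \max_j|\theta_j\Delta_j(\theta)|\ \le\ \frac12\Big(1+\frac Lt\Big)^2\Big(1-\frac1\gamma\Big).
$$

The proof is in Section S.5. The two bounds agree in the limit $L\to\infty$, $L/t\to0$. Hence edges of $\theta$ standard errors must be shrunk by $(1-1/\gamma)/(2\theta)$ standard errors, to first order, however strong they are.

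For a single normal mean, the horseshoe of Carvalho et al. (2010) shrinks a large observation by about $2/\theta$, whereas SCAD and hard thresholding have exponentially small bias. One might therefore hope to improve the $O(1/\hat\theta)$ bound of Li et al. (2019) by changing the prior or the penalty. Theorem 4.2 rules this out on hubs with $\gamma>1$, for positive definite estimators that are unbiased off the edges. An estimator that also biases the diagonal or the zeros falls outside Theorem 4.2, but it remains subject to Theorem 4.1.

## 5 Numerical Values

Table 1 evaluates Corollary 3.2 at the dimensions of the simulations and the gene expression example in Li et al. (2019).

**Table 1.** Minimax relative bias for trees and band matrices, and the lower bound of Corollary 3.2(3) for additive repairs. Entries are computed from the formulas.

| $p$ | $n$ | Tree | Bandwidth 10 | Additive repair |
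|---|---|---|---|---|
| 100 | 120 | 0 | 0 | 0 |
| 100 | 60 | 0.261 | 0.295 | 0.71 |
| 100 | 50 | 0.347 | 0.395 | 1.06 |
| 200 | 120 | 0.256 | 0.271 | 0.69 |
| 400 | 120 | 0.544 | 0.563 | 2.38 |

Every graph simulated by Li et al. (2019) has components of at most 36 vertices, while $n\ge50$. The minimax bias on each of those graphs is zero, so the experiments could not reveal this obstruction. Adding any set of edges that joins the components raises the minimax bias to at least the value in the tree column.

## 6 Conclusions

Once a connected graph has more vertices than there are observations, positive definiteness forces bias, even if the graph is sparse and known. We have computed the minimax bias exactly for decomposable graphs with cliques of size at most $n-2$. On hubs, the bias persists arbitrarily close to the identity, and the horseshoe's order of shrinkage is the best possible for estimators that are unbiased off the edges.

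Two questions remain open. For graphs that are not decomposable we have only bounds, and we do not know whether the limit $(\gamma-1)/(\gamma+1)$ holds for sparse graphs of linear treewidth, such as expanders. Our result under a bounded condition number is specific to hubs, and we have not determined how the bias on a path or a lattice depends on the condition number.

## References

Bondar, J. V. and Milnes, P. (1981). Amenability: a survey for statistical applications of Hunt–Stein and related conditions on groups. *Z. Wahrsch. Verw. Gebiete* **57**, 103–128.

Cai, T. T. and Zhou, H. H. (2012). Optimal rates of convergence for sparse covariance matrix estimation. *Ann. Statist.* **40**, 2389–2420.

Carvalho, C. M., Polson, N. G. and Scott, J. G. (2010). The horseshoe estimator for sparse signals. *Biometrika* **97**, 465–480.

Derumigny, A. and Schmidt-Hieber, J. (2023). On lower bounds for the bias-variance trade-off. *Ann. Statist.* **51**, 1510–1533.

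Draisma, J., Kuhnt, S. and Zwiernik, P. (2013). Groups acting on Gaussian graphical models. *Ann. Statist.* **41**, 1944–1969.

Fan, J., Feng, Y. and Wu, Y. (2009). Network exploration via the adaptive LASSO and SCAD penalties. *Ann. Appl. Stat.* **3**, 521–541.

Friedman, J., Hastie, T. and Tibshirani, R. (2008). Sparse inverse covariance estimation with the graphical lasso. *Biostatistics* **9**, 432–441.

Gavril, F. (1974). The intersection graphs of subtrees in trees are exactly the chordal graphs. *J. Combin. Theory Ser. B* **16**, 47–56.

Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* **1**, 59–79.

Jacob, P. E. and Thiery, A. H. (2015). On nonnegative unbiased estimators. *Ann. Statist.* **43**, 769–784.

Kelmans, A. K. (1981). On graphs with randomly deleted edges. *Acta Math. Acad. Sci. Hungar.* **37**, 77–88.

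LaMotte, L. R. (1973). On non-negative quadratic unbiased estimation of variance components. *J. Amer. Statist. Assoc.* **68**, 728–730.

Lauritzen, S. L. (1996). *Graphical Models*. Oxford University Press.

Letac, G. and Massam, H. (2007). Wishart distributions for decomposable graphs. *Ann. Statist.* **35**, 1278–1323.

Li, Y., Craig, B. A. and Bhadra, A. (2019). The graphical horseshoe estimator for inverse covariance matrices. *J. Comput. Graph. Statist.* **28**, 747–757. arXiv:1707.06661.

Lipton, R. J. and Tarjan, R. E. (1979). A separator theorem for planar graphs. *SIAM J. Appl. Math.* **36**, 177–189.

Ren, Z., Sun, T., Zhang, C.-H. and Zhou, H. H. (2015). Asymptotic normality and optimalities in estimation of large Gaussian graphical models. *Ann. Statist.* **43**, 991–1026.

Sagar, K., Banerjee, S., Datta, J. and Bhadra, A. (2021). Precision matrix estimation under the horseshoe-like prior-penalty dual. arXiv:2104.10750.

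Schwemmer, C. et al. (2015). Systematic errors in current quantum state tomography tools. *Phys. Rev. Lett.* **114**, 080403.

Wang, H. (2012). Bayesian graphical lasso models and efficient posterior computation. *Bayesian Anal.* **7**, 867–886.

Wiesel, A., Eldar, Y. C. and Hero, A. O. (2010). Covariance estimation in decomposable Gaussian graphical models. *IEEE Trans. Signal Process.* **58**, 1482–1492.

---

# Supplementary Material

We use two standard facts. First, suppose $D\subset A$ and $S_{AA}$ is positive definite. The Schur complement formula gives $K_D(S)\preceq K_A(S)$, and the difference has rank $|A|-|D|$. Here $K_\emptyset=0$. The same holds for $\Sigma$, so $K_D(\Sigma)\preceq\Omega$. Second, the mean of the inverse Wishart distribution gives

$$
\mathrm E_\Omega K_A(S)=\frac{K_A(\Sigma)}{n-1-|A|}\qquad\text{for }|A|\le n-2. \tag{S.1}
$$

## S.1 Proof of Theorem 3.1, Part (1)

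Each $\alpha(B_i,\cdot)$ is a probability vector supported on links with $D_e\subset B_i$. Also $|B_i|\le n-2$. Hence every term of (3) is positive semidefinite.

Making each $B_i$ complete gives a decomposable supergraph of $G$. Its cliques are the $B_i$, and its separators are those of the $q-1$ cut links. The clique-separator formula (Lauritzen, 1996, Chapter 5) gives, for $\Omega\in\mathcal P_G$,

$$
\Omega=\sum_iK_{B_i}(\Sigma)-\sum_{e\text{ cut}}K_{D_e}(\Sigma).
$$

Whenever $\alpha(B_i,e)>0$ we have $|D_e|=j_i$. Moreover $(n-1-|B_i|)/(n-1-j_i)=1-w(B_i)$. So (S.1) yields

$$
\mathrm E_\Omega\hat\Omega^*=\Omega+\sum_{e\text{ cut}}a_eK_{D_e}(\Sigma),\qquad a_e=1-\sum_i\{1-w(B_i)\}\alpha(B_i,e).
$$

The coefficients sum to

$$
q-1-\sum_i\{1-w(B_i)\}=\kappa_n(G)-1.
$$

Since $0\preceq K_{D_e}(\Sigma)\preceq\Omega$, it remains to show that $a_e\ge0$.

Consider the round in which $e$ is cut from a large piece $B$, with index $j$. Let $W$ be the total weight of the siblings. Then $W\ge1$. This is clear if some sibling is large. Otherwise, the identity $\sum_A(|A|-j)=|B|-j$, summed over siblings, gives $W=(|B|-j)/(n-1-j)\ge1$.

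Let $e$ join the siblings $A_1$ and $A_2$, and let $W_1$ and $W_2$ be the total weights on their respective sides of $e$. Because $W\ge1$,

$$
\{1-w(A_1)\}\alpha(A_1,e)=\frac{1-w(A_1)}{W-w(A_1)}\,W_2\le\frac{W_2}{W}.
$$

The corresponding term for $A_2$ is at most $W_1/W$, and no other piece uses $e$. Since $W_1+W_2=W$, we obtain $a_e\ge0$. ∎

## S.2 Proof of Theorem 3.1, Parts (2) and (3)

Fix $\kappa<\infty$. We first enlarge the class of estimators so that it is closed under limits. A *generalized estimator* is a Radon measure $\mu$ on the closed cone of positive semidefinite $p\times p$ matrices, whose values are positive semidefinite matrices. Its mean function is

$$
M_\mu(\Omega)=(\det\Omega)^{n/2}\int e^{-\operatorname{tr}(S\Omega)/2}\,\mu(dS).
$$

Let $\mathcal M(G)$ be the convex set of those $\mu$ for which $\Omega\preceq M_\mu(\Omega)\preceq\kappa\Omega$ on $\mathcal P_G$. An ordinary positive semidefinite estimator satisfying (1) on $\mathcal P_G$ gives a member of $\mathcal M(G)$, namely

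$$
\mu(A)=(2\pi)^{-np/2}\int 1\{Y'Y\in A\}\,\hat\Omega(Y)\,dY.
$$

Deleting edges of $G$ can only enlarge $\mathcal M(G)$.

For an invertible matrix $g$, let $\tilde\mu$ be the image of $\mu$ under $S\mapsto gSg'$, and put $\mu^g=|\det g|^n(g')^{-1}\tilde\mu\,g^{-1}$. Then

$$
M_{\mu^g}(\Omega)=(g')^{-1}M_\mu(g'\Omega g)\,g^{-1}. \tag{S.2}
$$

Thus $\mu^g$ satisfies the two inequalities at $\Omega$ exactly when $\mu$ satisfies them at $g'\Omega g$.

**Lemma S.1.** *Let $\mu_r$ be a sequence of generalized estimators, and let $H$ be a graph. Suppose that for each $\Omega\in\mathcal P_H$ there are matrices $\Omega_r\to\Omega$ with $\Omega_r\preceq M_{\mu_r}(\Omega_r)\preceq\kappa\Omega_r$ for large $r$. Then a subsequence of $\mu_r$ converges vaguely to a member of $\mathcal M(H)$.*

*Proof.* Apply the hypothesis to $\Omega=\eta I$. Eventually $\Omega_r\preceq2\eta I$, so

$$
\limsup_r\int e^{-\eta\operatorname{tr}S}\,\operatorname{tr}\mu_r(dS)<\infty\qquad\text{for every }\eta>0. \tag{S.3}
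$$

The trace dominates the variation of every entry of $\mu_r$. The measures are therefore uniformly bounded on compact sets, and a subsequence converges vaguely to a generalized estimator $\mu$.

Fix $\Omega\in\mathcal P_H$ and $0<\eta<\lambda_{\min}(\Omega)/4$. The functions $e^{-\operatorname{tr}(S\Omega_r)/2}$ converge uniformly on compact sets and are eventually at most $e^{-2\eta\operatorname{tr}S}$. By (S.3), their integrals over $\{\operatorname{tr}S>R\}$ are $O(e^{-\eta R})$, uniformly in large $r$. Hence $M_{\mu_r}(\Omega_r)\to M_\mu(\Omega)$ along the subsequence, and the two inequalities pass to the limit. ∎

In particular, $\mathcal M(H)$ is vaguely compact. Indeed, the lemma gives sequential compactness, and the vague topology is metrizable on families that are uniformly bounded on compact sets.

Let $uv$ be an edge of a graph $G$. The *compression* of $G$ from $v$ to $u$ replaces the edge $vl$ by $ul$, for every neighbor $l\ne u$ of $v$ that is not adjacent to $u$. This is the transformation of Kelmans (1981).

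**Lemma S.2.** *Let $H$ be a compression of a graph $G$ along an edge. If $\mathcal M(G)$ is nonempty, so is $\mathcal M(H)$.*

*Proof.* Define $z=g_\varepsilon y$ by $z_v=(y_v-y_u)/\varepsilon$ and $z_l=y_l$ for $l\ne v$. Take $\Omega\in\mathcal P_H$. In the quadratic form $z'\Omega z$, replace $z_lz_u$ by $z_l(z_u+\varepsilon z_v)$ for each edge $ul$ created by the compression. Call the new matrix $\Omega_\varepsilon$. It converges to $\Omega$ as $\varepsilon\to0$, so it is eventually positive definite.

Now express $z'\Omega_\varepsilon z$ in terms of $y$.

- The modified terms become multiples of $y_ly_v$, and $vl$ is an edge of $G$.
- A term $z_lz_v$ of the original form with $l\notin\{u,v\}$ becomes $y_l(y_v-y_u)/\varepsilon$. Such an $l$ is adjacent to both $u$ and $v$ in $G$.
- Terms in $z_u,z_v$ alone become terms in $y_u,y_v$ alone, and $uv$ is an edge of $G$.
- All other terms are unchanged and are allowed by $G$.

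Thus $g_\varepsilon'\Omega_\varepsilon g_\varepsilon\in\mathcal P_G$ for small $\varepsilon$. If $\mu\in\mathcal M(G)$, then by (S.2) the measures $\mu^{g_\varepsilon}$ with $\varepsilon=1/r$ satisfy the hypothesis of Lemma S.1. ∎

The *ancestor graph* of a rooted tree joins every vertex to all its ancestors. Write $\mathrm{an}(v)$ for the set of strict ancestors of $v$, and $k_v=|\mathrm{an}(v)|$ for its depth.

**Lemma S.3.** *Let $G$ be as in Theorem 3.1. Compressions and edge deletions transform $G$ into the ancestor graph of a rooted tree of depth at most $n-3$. The leaves of this tree include disjoint sets of $|B_i|-j_i$ vertices of depth $j_i$, for $i=1,\dots,q$.*

*Proof.* For a vertex $v$, let $J_v$ be the subtree of $J$ formed by the cliques containing $v$. Two vertices are adjacent exactly when their subtrees meet (Gavril, 1974). A node $C$ is covered by $|C|$ subtrees, and a link $e$ by $|D_e|$ subtrees.

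Suppose that $J_u$ and $J_v$ meet and neither contains the other. Replace them by $J_u\cup J_v$ and $J_u\cap J_v$, respectively. This preserves the number of subtrees covering each node and each link. By the Helly property of subtrees, a third subtree meets $J_u\cap J_v$ exactly when it meets both $J_u$ and $J_v$. The replacement is therefore the compression from $v$ to $u$.

Each replacement increases the sum of the squared numbers of nodes of the subtrees. After finitely many steps, any two subtrees are nested or disjoint. Order the vertices by inclusion of their subtrees, with larger subtrees as ancestors and ties broken by label. Compressions preserve connectedness, so the result is the ancestor graph of a rooted tree. The vertices covering a given node or link form a chain that is closed under taking ancestors. Their depths are therefore $0,1,2,\dots$, up to one less than the covering count.

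Fix a final piece $B_i$ and put $j=j_i$. Links inside the piece have count greater than $j$, links leaving it have count at most $j$, and its nodes have count greater than $j$. Hence the same $j$ vertices, of depths $0,\dots,j-1$, cover all its nodes. Any other vertex whose subtree meets the piece has depth at least $j$. It covers no link leaving the piece, so its subtree lies inside the piece. Call such a vertex *private* to $B_i$.

A nonempty subtree has one more node than it has links. The number of subtrees meeting the piece is thus the sum of its node counts minus the sum of its link counts. This number was $|B_i|$ originally and has not changed. So there are $|B_i|-j$ private vertices.

The private sets are disjoint, and each is closed under taking descendants. Delete all edges within each private set. The vertices private to $B_i$ then become leaves of depth $j_i$. Every other vertex has depth less than some $j_i$, and $j_i\le c-1\le n-3$. ∎

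**Lemma S.4.** *Let $H$ be the ancestor graph of a rooted tree with at least two vertices and depth at most $n-3$. If $\mathcal M(H)$ is nonempty, then*

$$
\kappa\ge\sum_{v\text{ a leaf}}\frac1{n-1-k_v}.
$$

*Proof.* Let $\mathcal G$ be the group of invertible matrices $g$ with $g_{vu}=0$ unless $u\in\mathrm{an}(v)\cup\{v\}$. It is triangular in a suitable ordering, hence solvable. Cholesky elimination from the leaves upward creates no fill, so $\mathcal P_H=\{g'g:g\in\mathcal G\}$. By (S.2), $\mathcal G$ acts on the compact convex set $\mathcal M(H)$ by continuous affine maps.

The Markov–Kakutani theorem states that commuting continuous affine self-maps of a nonempty compact convex subset of a Hausdorff topological vector space have a common fixed point. Apply it along the derived series of $\mathcal G$: each subgroup preserves the fixed set of its commutator subgroup and acts on that set by commuting maps. We obtain a member of $\mathcal M(H)$ fixed by $\mathcal G$. Call it $\mu$, and call its mean function $M$. Then $M(g'g)=g'M(I)g$ for all $g\in\mathcal G$.

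Diagonal sign matrices belong to $\mathcal G$, so $M(I)=\operatorname{diag}(d_v)$, with $1\le d_v\le\kappa$. For $\Omega=g'g$, let $\Omega_v=g_vg_v'$, where $g_v'$ is row $v$ of $g$. Then

$$
M(\Omega)=\sum_vd_v\Omega_v .
$$

If a set $A$ is closed under taking ancestors, then $g_{AA}y_A$ is standard normal for $y\sim\mathrm{Normal}(0,\Sigma)$. Hence $K_A(\Sigma)=\sum_{u\in A}\Omega_u$.

We next exhibit an ordinary estimator with mean $M$. Put

$$
R_v=(n-2-k_v)\{K_{\mathrm{an}(v)\cup\{v\}}(S)-K_{\mathrm{an}(v)}(S)\}.
$$

By (S.1),

$$
\mathrm E_\Omega R_v=\Omega_v+\frac1{n-1-k_v}\sum_{u\in\mathrm{an}(v)}\Omega_u .
$$

Define real numbers $t_v$ by the triangular system

$$
d_u=t_u+\sum_{v:\,u\in\mathrm{an}(v)}\frac{t_v}{n-1-k_v}. \tag{S.4}
$$

Then $U=\sum_vt_vR_v$ has mean $M(\Omega)$ for every $\Omega\in\mathcal P_H$.

We claim that $U\succeq0$ almost surely. It is a function of $S_H$, the entries of $S$ on the diagonal and on the edges of $H$. Fix a vector $x$, and consider two finite measures on the space of values of $S_H$:

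- the image of the nonnegative measure $e^{-\operatorname{tr}S/2}\,x'\mu(dS)x$;
- the signed measure with density $x'Ux$ with respect to the law of $S_H$ under $\Omega=I$.

Integrating $e^{-\operatorname{tr}\{S(\Omega-I)\}/2}$ against either measure gives $(\det\Omega)^{-n/2}x'M(\Omega)x$. Their Laplace transforms therefore agree in a neighborhood of zero, and the measures are equal. So $x'Ux\ge0$ almost surely. Letting $x$ range over a countable dense set proves the claim.

Each $R_v$ equals $r_vr_v'$, where $r_v$ is supported on $\mathrm{an}(v)\cup\{v\}$ and has a nonzero $v$th coordinate. These vectors form a basis, so $U\succeq0$ forces $t_v\ge0$ for every $v$. At a leaf, (S.4) gives $t_v=d_v\ge1$. At the root, it gives

$$
\kappa\ge d_{\mathrm{root}}\ge\sum_{v\text{ a leaf}}\frac1{n-1-k_v}.\qquad∎
$$

Suppose now that a positive semidefinite estimator satisfies (1) on $\mathcal P_G$. By Lemma S.2, $\mathcal M(H)$ is nonempty for the graph $H$ of Lemma S.3. Lemma S.4 then gives $\kappa\ge\kappa_n(G)$, which is Part (2).

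The formula in Part (3) follows from Parts (1) and (2) by the rescaling described at (1). Finally, $\sum_iK_{B_i}(S)$ is almost surely positive definite, and its mean is at most $q\Omega$. Adding an arbitrarily small multiple of it shows that the infimum over strictly positive definite estimators is the same. ∎

## S.3 Proof of Corollary 3.2

Both $\mathcal P_G$ and $b_n(\mathcal P_G)$ can only grow when edges are added. A connected graph contains a spanning tree, and a graph of treewidth at most $k$ on more than $k$ vertices is a spanning subgraph of a $k$-tree. Theorem 3.1 and (4) give Parts (1) and (2). Planar graphs have treewidth $O(\sqrt p)$, a consequence of the separator theorem of Lipton and Tarjan (1979).

For Part (3), let $b$ be the worst-case relative bias of the repaired estimator. Its mean lies between $\Omega$ and $(1+b)\Omega$. Theorem 3.1(2), applied to a spanning tree, gives $1+b\ge(p-1)/(n-2)$. ∎

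For a disconnected graph, a block diagonal estimator shows that the minimax bias is at most the maximum over the components. For the reverse inequality, fix one component and take all other variables to be independent standard normal. The corresponding diagonal block of any positive semidefinite estimator, averaged over those other variables, is a positive semidefinite estimator for that component. Its worst-case relative bias is no larger.

## S.4 Proof of Theorem 4.1

Let $y_0$ be the hub column of $Y$, and let $Y_1$ hold the leaf columns. Put $s=\|y_0\|^2$ and $z=-Y_1'y_0$. The likelihood ratio of $\Omega(\omega)$ to the identity is

$$
(1-\rho^2)^{n/2}\exp(\omega'z). \tag{S.5}
$$

Moreover $(1-\rho^2)s\sim\chi^2_n$ and $z=s\omega+s^{1/2}\xi$, where $\xi\sim\mathrm{Normal}(0,I_m)$ is independent of $s$. It suffices to show that the smallest $\kappa$ for which (1) can hold on $\mathcal H_\delta$ tends to

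$$
\kappa_\delta=(1-\delta^2+\delta^2/\gamma)^{-1}.
$$

*Lower bound.* Suppose that (1) holds on $\mathcal H_\delta$ with a fixed $\kappa$ along a subsequence. Give $\omega$ the prior density proportional to $(\delta^2-\rho^2)_+^a$, where $a=\sqrt m>2$. Expectations in this part are over both $\omega$ and $Y$.

Let $\ell$ be the gradient in $\omega$ of the log posterior density. By (S.5), the negative Hessian does not depend on $Y$. It equals $F=h_1I+h_2\omega\omega'$, where

$$
h_1=\frac n{1-\rho^2}+\frac{2a}{\delta^2-\rho^2},\qquad h_2=\frac{2n}{(1-\rho^2)^2}+\frac{4a}{(\delta^2-\rho^2)^2}.
$$

The posterior density and its gradient vanish on the boundary of the ball. Integration by parts gives

$$
\mathrm E(\ell\mid Y)=0,\qquad \mathrm E(\ell\omega'\mid Y)=-I,\qquad \mathrm E(\ell\ell'\mid Y)=\mathrm E(F\mid Y).
$$

Let $\hat\Omega_1$ be the leaf block of $\hat\Omega$. Put $x=(-\delta^2,\omega')'$ and $\tilde\ell=(0,\ell')'$. Then $\mathrm E(\tilde\ell'\hat\Omega x\mid Y)=-\operatorname{tr}\hat\Omega_1$. Since $\hat\Omega\succeq0$, the Cauchy–Schwarz inequality gives

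$$
(\mathrm E\operatorname{tr}\hat\Omega_1)^2\le \mathrm E(x'\hat\Omega x)\ \mathrm E\operatorname{tr}(\hat\Omega_1F). \tag{S.6}
$$

Because $x$ and $F$ are functions of $\omega$, every term depends on the estimator only through its mean function.

Under the prior, $V=1-\rho^2/\delta^2\sim\mathrm{Beta}(a+1,m/2)$. Thus $\mathrm EV\to0$, and

$$
\mathrm EV^{-1}=\frac{a+m/2}{a},\qquad \mathrm EV^{-2}=\frac{(a+m/2)(a+m/2-1)}{a(a-1)}.
$$

It follows that $2a/(mV)\to1$ in mean square and that $\mathrm Eh_2=O(m^{3/2})$. Also, in mean,

$$
\frac{h_1}{m}\to h=\frac1{\gamma(1-\delta^2)}+\frac1{\delta^2}.
$$

By (1), $I\preceq \mathrm E(\hat\Omega_1\mid\omega)\preceq\kappa I$. Let $\tau=m^{-1}\mathrm E\operatorname{tr}\hat\Omega_1$, which lies in $[1,\kappa]$. Then

$$
\mathrm E\operatorname{tr}(\hat\Omega_1F)=m^2\{\tau h+o(1)\}
$$

and

$$
\mathrm E(x'\hat\Omega x)\le\kappa\,\mathrm E(\delta^4-2\delta^2\rho^2+\rho^2)=\kappa\delta^2(1-\delta^2)+o(1).
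$$

Substituting in (S.6) gives

$$
1\le\tau\le\kappa\delta^2(1-\delta^2)h+o(1)=\kappa/\kappa_\delta+o(1).
$$

Hence $\kappa\ge\kappa_\delta$.

*Upper bound.* Let $u=\omega/\rho$, or any unit vector if $\rho=0$. Put

$$
\hat u=z/\|z\|,\qquad D=1+(\gamma-1)(1-\rho^2),\qquad \hat D=1+(\gamma-1)n/s.
$$

The joint law of $(1-\rho^2)s$, $u'\xi$ and $\|\xi\|^2$ does not depend on $\omega$. The law of large numbers and the representation of $z$ therefore give

$$
\hat D-D\to0,\qquad u'\hat u-\rho D^{-1/2}\to0 \tag{S.7}
$$

in probability, uniformly in $\rho\le\delta$. Consider the positive semidefinite estimator

$$
\hat\Omega=\begin{pmatrix}0&0\\0&I-\hat u\hat u'\end{pmatrix}+\gamma\begin{pmatrix}\hat D^{-1/2}\\ \hat u\end{pmatrix}\begin{pmatrix}\hat D^{-1/2}\\ \hat u\end{pmatrix}'.
$$

The law of $(s,\hat u)$ is invariant under orthogonal maps that fix $u$. Hence $\mathrm E(\hat D^{-1/2}\hat u)$ is parallel to $u$, and $\mathrm E(\hat u\hat u')$ is within $1/(m-1)$ of $\mathrm E\{(u'\hat u)^2\}uu'$ in operator norm. Since $\hat D\ge1$, bounded convergence and (S.7) give

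$$
\mathrm E_\omega\hat\Omega=\begin{pmatrix}\gamma/D&(\gamma/D)\,\omega'\\(\gamma/D)\,\omega&I+\{(\gamma-1)\rho^2/D\}\,uu'\end{pmatrix}+o(1),
$$

uniformly in operator norm.

Now $1+(\gamma-1)\rho^2/D=\gamma/D$. So the displayed matrix equals $(\gamma/D)\Omega$ on the span of the hub coordinate and $u$, and it equals $\Omega$ on the orthogonal complement. Finally, $1\le\gamma/D\le\kappa_\delta$ and $\Omega\succeq(1-\delta)I$. After multiplication by $1+o(1)$, the estimator satisfies (1) with $\kappa=\kappa_\delta+o(1)$. ∎

## S.5 Proof of Theorem 4.2

*Part (1).* Put $N=(n+\|\theta\|^2)^{1/2}=1/\mathrm{se}$, so that $\omega=\theta/N$. By (S.5), $z$ is complete and sufficient for $\theta\in Q$. Replace $\hat\Omega$ by its conditional expectation given $z$. This preserves its mean and its positive semidefiniteness. By completeness, the diagonal entries are now one and the leaf-to-leaf entries are zero. Hence $\hat\Omega=\Omega(\hat\omega)$ with $\|\hat\omega\|\le1$.

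By (S.5), the Fisher information for $\omega$ has eigenvalue $N^2$ orthogonally to $\omega$, and eigenvalue $(1+\rho^2)N^4/n$ along $\omega$. The Jacobian of $\theta\mapsto\omega$ has eigenvalues $1/N$ and $n/N^3$ in these directions. The information for $\theta$ therefore has eigenvalues $1$ and $1-\rho^4$, and its trace is at most $m$.

Give each coordinate of $\theta$, independently, the density $(2/L)\sin^2\{\pi(\theta_j-a_j)/L\}$ on its interval $[a_j,a_j+L]$. This density has Fisher information $4\pi^2/L^2$. Let $\ell$ be the gradient in $\theta$ of the log joint density of $(\theta,Y)$. Then

$$
\mathrm E\|\ell\|^2\le m(1+4\pi^2/L^2).
$$

The vector field $\psi=\theta-\|\theta\|\hat\omega$ is Lipschitz in $\theta$, and its divergence is at least $m-1$. Integration by parts gives $-\mathrm E(\psi'\ell)\ge m-1$. By the Cauchy–Schwarz inequality,

$$
\mathrm E\|\psi\|^2\ge\frac{(m-1)^2}{m(1+4\pi^2/L^2)}. \tag{S.8}
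$$

The constraint $\|\hat\omega\|\le1$ gives two further inequalities:

$$
\|\theta\|^2-\|\theta\|\,\theta'\hat\omega\ge\tfrac12\|\psi\|^2,\qquad (N-\|\theta\|)\,\theta'\hat\omega\le\frac{n\|\theta\|}{N+\|\theta\|}\le\frac n2 .
$$

Subtracting the second from the first and taking expectations given $\theta$,

$$
\sum_j\theta_j\Delta_j(\theta)=\|\theta\|^2-N\,\theta'\mathrm E_\theta\hat\omega\ \ge\ \tfrac12\mathrm E_\theta\|\psi\|^2-\tfrac n2 .
$$

Average over the prior, apply (S.8), and divide by $m$.

*Part (2).* Take $\hat\omega=(1-1/n)\hat u$, so that $\Omega(\hat\omega)$ is positive definite. On $Q$, the quantity $\rho^2=\|\theta\|^2/(n+\|\theta\|^2)$ is bounded away from zero and one. By symmetry and (S.7), $\mathrm E_\theta\hat\omega=\{D^{-1/2}+o(1)\}\omega$ uniformly on $Q$. Thus

$$
\theta_j\Delta_j(\theta)=\theta_j^2\{1-D^{-1/2}+o(1)\}.
$$

Finally, $\theta_j^2\le(t+L)^2$ and

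$$
0\le1-D^{-1/2}\le\frac{D-1}2=\frac{(\gamma-1)n}{2(n+\|\theta\|^2)}\le\frac{(\gamma-1)n}{2mt^2}.
$$

Letting $m/n\to\gamma$ gives the stated bound. ∎
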